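# A SHORT PROOF OF STRONG CONVERGENCE TO A COMMON POINT OF INFINITELY MANY CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Kohsaka and Takahashi. In a uniformly convex Banach space with a uniformly Gâteaux differentiable norm, their hybrid scheme for countably many closed convex sets with a common point converges strongly to the generalized projection of the initial point onto the intersection.

*Mathematics Subject Classification.* Primary 47J25, 90C25.

*Key words and phrases.* Convex feasibility problem, generalized projection, hybrid method, uniformly convex Banach space.

## 1. Introduction

Let $C_1,C_2,\dots$ be closed convex subsets of a Banach space $E$ whose intersection $C$ is nonempty. The *convex feasibility problem* asks for a point of $C$, to be computed from projections onto the individual sets.

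For finitely many sets, successive projections were studied by Bregman [4], Alber [1] and Reich [13]. Strong convergence can be forced by projecting the initial point onto an intersection of two half-spaces at each step. This *hybrid method* originates with Haugazeau [8]; see also Solodov and Svaiter [14] and Kamimura and Takahashi [9]. Kohsaka and Takahashi [10] applied it to the growing products $P_1P_2\cdots P_n$, where $P_i$ is the generalized projection onto $C_i$. They proved that the iterates converge strongly to $p=P_Cx$, where $x$ is the initial point, provided that $E$ is uniformly convex and has a uniformly Gâteaux differentiable norm.

General convergence principles for the hybrid method were given by Bauschke and Combettes [3], Aoyama, Kohsaka and Takahashi [2], Combettes and Nguyen [6] and, recently, Madariaga [11] in a stochastic Hilbert space setting. They require a hypothesis that places the weak cluster points of the iterates in the target set. For the products $P_1P_2\cdots P_n$ this hypothesis still has to be verified, and that verification is the main part of the proof in [10].

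In this paper we prove the theorem of [10] under its original hypotheses. We keep the usual monotonicity argument for hybrid methods and simplify the rest in three ways. Here $\phi$ is the Bregman distance of $\|\cdot\|^2$, defined in Section 2.

1. One telescoped inequality at the point $p$ controls all factors of $P_1P_2\cdots P_n$ at once. It replaces the induction over the sets $C_i$ in [10].
2. The fact that $p$ lies in the second half-space is itself the error bound $\phi(p,x_n)\le\phi(p,x)-\phi(x_n,x)$. A single weak cluster point in $C$ therefore finishes the proof. We need not identify that point, or upgrade weakly convergent subsequences by the Kadec–Klee property.
3. Uniform convexity and uniform Gâteaux differentiability are exploited by two substitutions in one elementary inequality. This replaces the appeals in [10] to a lemma of [9] and to the uniform norm-to-weak\* continuity of the duality mapping.

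The individual devices have precedents, and our contribution is the shorter argument built from them. Summing projection inequalities goes back to Bregman [4]. Passing from convergence of objective values to convergence of iterates is familiar for outer approximation methods; compare Combettes [5] and Pang [12]. The two lemmas that we use are credited, and proved, in Section 2.

## 2. Preliminaries

Throughout, $E$ is a real Banach space with unit sphere $S(E)$, and $\langle\cdot,\cdot\rangle$ is the pairing of $E$ with $E^*$. The space is *uniformly convex* if $e_n,f_n\in S(E)$ and $\|e_n+f_n\|\to2$ imply $\|e_n-f_n\|\to0$. Such a space is strictly convex and reflexive. The norm is *uniformly Gâteaux differentiable* if, for each $u\in E$, the limit

$$\lim_{t\to0}\frac{\|e+tu\|-1}{t}\tag{1}$$

exists uniformly in $e\in S(E)$. In the rest of this section, $E$ is assumed to have both properties.

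The *duality mapping* $J$ assigns to $a\in E$ the unique $Ja\in E^*$ with $\langle a,Ja\rangle=\|a\|^2=\|Ja\|^2$. It is positively homogeneous, the limit (1) equals $\langle u,Je\rangle$, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$. For these standard facts see [15]. For $a,b\in E$ put

$$\phi(a,b)=\|a\|^2-2\langle a,Jb\rangle+\|b\|^2\ \ge\ (\|a\|-\|b\|)^2.\tag{2}$$

The function $\phi(\cdot,b)$ is continuous, strictly convex and coercive. Hence it is weakly lower semicontinuous and has a unique minimizer $P_Db$ on each nonempty closed convex set $D$. This defines the *generalized projection* $P_D$. Expanding the definition of $\phi$ gives

$$\phi(u,b)=\phi(u,a)+\phi(a,b)+2\langle u-a,Ja-Jb\rangle.\tag{3}$$

**Lemma 2.1** (Alber [1]; see also [4, 9])**.** *If $D\subset E$ is closed and convex, $u\in D$ and $b\in E$, then*

$$\phi(u,P_Db)+\phi(P_Db,b)\le\phi(u,b).$$

*Proof.* The last term of (3) is the derivative of $\phi(\cdot,b)$ at $a$ in the direction $u-a$. It is nonnegative at the minimizer $a=P_Db$. □

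The first conclusion of the next lemma is due to Kamimura and Takahashi [9]. For the second we use Šmulian's classical difference quotient argument; see [7].

**Lemma 2.2.** *Let $\{a_n\}$ and $\{b_n\}$ be bounded sequences in $E$ with $\phi(a_n,b_n)\to0$, and let $u\in E$. Then*

$$\|a_n-b_n\|\to0\qquad\text{and}\qquad\phi(u,a_n)-\phi(u,b_n)\to0.$$

*Proof.* Arguing by subsequences, we may assume that $\|a_n\|\to\rho$. Then $\|b_n\|\to\rho$ by (2), and both claims are clear if $\rho=0$. If $\rho>0$, put, for large $n$,

$$e_n=a_n/\|a_n\|,\qquad f_n=b_n/\|b_n\|,\qquad\delta_n=1-\langle e_n,Jf_n\rangle.$$

Since $0\le2\|a_n\|\|b_n\|\delta_n\le\phi(a_n,b_n)$, we have $\delta_n\to0$. For every $w\in E$,

$$\|e_n+w\|\ge\langle e_n+w,Jf_n\rangle=1-\delta_n+\langle w,Jf_n\rangle.$$

The choice $w=f_n$ gives $\|e_n+f_n\|\to2$. Hence $\|e_n-f_n\|\to0$, and so $\|a_n-b_n\|\to0$. The choice $w=tu$ with $t>0$ gives

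$$\langle u,Jf_n-Je_n\rangle\le\frac{\delta_n}{t}+\sup_{e\in S(E)}\left(\frac{\|e+tu\|-1}{t}-\langle u,Je\rangle\right).$$

Letting $n\to\infty$ and then $t\downarrow0$, we get $\limsup_n\langle u,Jf_n-Je_n\rangle\le0$. The same holds for $-u$. Therefore

$$\phi(u,a_n)-\phi(u,b_n)=2\rho\langle u,Jf_n-Je_n\rangle+o(1)\to0.\qquad\square$$

## 3. Strong Convergence Theorem

The following is [10, Theorem 3.1].

**Theorem 3.1.** *Suppose that $E$ is a uniformly convex Banach space whose norm is uniformly Gâteaux differentiable. Let $C_1,C_2,\dots$ be closed convex subsets of $E$ with $C=\bigcap_{i=1}^\infty C_i\ne\emptyset$, and write $P_i=P_{C_i}$. For any $x_1=x\in E$, the recursion*

$$\begin{cases}y_n=P_1P_2\cdots P_n(x_n);\\ X_n=\{z\in E:\phi(z,y_n)\le\phi(z,x_n)\};\\ Y_n=\{z\in E:\langle z-x_n,Jx-Jx_n\rangle\le0\};\\ x_{n+1}=P_{X_n\cap Y_n}(x)\qquad(n=1,2,\dots)\end{cases}$$

*is well defined, and $\{x_n\}$ converges strongly to $P_Cx$.*

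*Proof.* Put $p=P_Cx$. Whenever $x_n$ is defined, put

$$r_n=\phi(x_n,x),\qquad z_n^{n+1}=x_n,\qquad z_n^i=P_iz_n^{i+1}\in C_i\quad(i=n,\dots,1),$$

so that $z_n^1=y_n$. Lemma 2.1 gives $\phi(z_n^i,z_n^{i+1})\le\phi(p,z_n^{i+1})-\phi(p,z_n^i)$. Hence $\phi(p,z_n^i)\le\phi(p,x_n)$ for each $i$, and

$$\sum_{i=1}^n\phi(z_n^i,z_n^{i+1})\le\phi(p,x_n)-\phi(p,y_n).\tag{4}$$

In particular, $p\in X_n$. Each of $X_n$ and $Y_n$ is given by a continuous affine inequality, so both are closed and convex. By (3),

$$Y_n=\{z\in E:\phi(z,x_n)\le\phi(z,x)-r_n\}.$$

We have $p\in Y_1=E$. If $p\in Y_n$, then $p\in X_n\cap Y_n$, so $x_{n+1}$ is defined, and Lemma 2.1 says that $p\in Y_{n+1}$. Thus the recursion is well defined. The relations $p\in Y_n$ and $x_{n+1}\in X_n\cap Y_n$ read

$$\phi(p,x_n)\le\phi(p,x)-r_n,\tag{5}$$

$$\phi(x_{n+1},y_n)\le\phi(x_{n+1},x_n)\le r_{n+1}-r_n.\tag{6}$$

Since $\phi(p,z_n^i)\le\phi(p,x_n)\le\phi(p,x)$, all the points $z_n^i$, including $x_n$ and $y_n$, lie in one bounded set by (2).

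By (5) and (6), $\{r_n\}$ is bounded and nondecreasing. Let $r$ be its limit. Then all terms of (6) tend to $0$. Applying Lemma 2.2 to the pairs $(x_{n+1},y_n)$ and $(x_{n+1},x_n)$ and subtracting, we obtain

$$\|x_n-y_n\|\to0\qquad\text{and}\qquad\phi(p,x_n)-\phi(p,y_n)\to0.$$

So the whole sum in (4) tends to $0$. For each fixed $k$, Lemma 2.2 now gives

$$\|x_n-z_n^k\|\le\|x_n-y_n\|+\sum_{i=1}^{k-1}\|z_n^i-z_n^{i+1}\|\to0\qquad(k\le n\to\infty).\tag{7}$$

Let $v$ be the weak limit of some subsequence of the bounded sequence $\{x_n\}$. Since $z_n^k\in C_k$ and each $C_k$ is weakly closed, (7) shows that $v\in C$. The definition of $p$ and weak lower semicontinuity give $\phi(p,x)\le\phi(v,x)\le r$. By (5),

$$\phi(p,x_n)\le r-r_n\to0,$$

and Lemma 2.2 yields $\|x_n-p\|\to0$. □

In a Hilbert space, $J$ is the identity and $\phi(a,b)=\|a-b\|^2$. We thus recover [10, Corollary 3.2].

**Corollary 3.2.** *Let $C_1,C_2,\dots$ be closed convex subsets of a real Hilbert space with nonempty intersection $C$. Then the recursion of Theorem 3.1, in which all projections are now metric projections, converges strongly to the point of $C$ nearest to $x$.*

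**Remark 3.3.** Because only one weak cluster point is needed, Theorem 3.1 remains true with $y_n=P_1\cdots P_{m_n}(x_n)$ for any unbounded sequence $\{m_n\}$ of positive integers. In the proof, put $z_n^{m_n+1}=x_n$, let the sum in (4) run to $m_n$, and take (7) and $v$ along a subsequence on which $m_n\to\infty$. Nothing else changes.

## 4. Application to a Convex Minimization Problem

When its optimal value is known, a convex program is a feasibility problem with one additional constraint. This observation, used in [10, Theorem 4.1], gives the following.

**Theorem 4.1.** *Let $E$ be as in Theorem 3.1. Let $f:E\to(-\infty,\infty]$ be proper, lower semicontinuous and convex, and let $f_1,f_2,\dots:E\to\mathbb R$ be continuous and convex. Suppose that the set $M$ of minimizers of $f$ subject to $f_i\le0$ $(i\ge1)$ is nonempty, and let $\alpha$ be the optimal value. Put*

$$C_1=\{z\in E:f(z)\le\alpha\},\qquad C_{i+1}=\{z\in E:f_i(z)\le0\}\quad(i\ge1).$$

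*Then, for every $x\in E$, the sequence of Theorem 3.1 converges strongly to $P_Mx$.*

*Proof.* The sets $C_i$ are closed and convex and their intersection is $M$, so Theorem 3.1 applies. □
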